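\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\Ex}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Cs}{C_{\mathrm{sum}}}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}

\title{Corner Slopes and Multiuser Gain of the Gaussian Fading Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the scalar Gaussian broadcast channel with i.i.d.\ fading known only at the receivers. For two users, any fading laws of finite mean gain, and any power, we find in closed form the slope of the capacity region at both single-user corner points. This decides when the sum capacity exceeds both single-user capacities. In exactly those cases two-layer superposition coding, with any input distribution, misses the sum capacity. For any number of users whose gains are positive and ordered by dispersion, such as Nakagami users with arbitrary parameters, the criterion compares two numbers per user. Without such an order it can fail by an unbounded factor: we construct $K$ unit-mean laws whose low-power sum capacity is $\Omega(\log K)$ times the capacity of the unit-gain Gaussian channel.
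\end{abstract}

\section{Introduction}
A downlink without channel feedback is modeled by a Gaussian broadcast channel whose fades are known to the receivers alone. The capacity region of this channel is unknown. So is the answer to a simpler question: when does the transmitter maximize its total rate by serving only the best user? Without fading it always does. With fading, one receiver may be more reliable while the other has stronger peaks, and then neither is a degraded version of the other.

When the transmitter also knows the fades, the capacity region is known \cite{LG01}. Without that knowledge, Tuninetti and Shamai \cite{TS03} gave a superposition inner bound, and Farsani \cite{F13} combined its two decoding orders. Tse and Yates \cite{TY12} located the region within a constant gap, later reduced in \cite{YL11}. Abbe and Zheng \cite{AZ12} showed that Gaussian inputs can be suboptimal even for degraded fading. Our starting point is the work of Jafarian and Vishwanath \cite{JV11}. They derive outer bounds from Costa's entropy power inequality (Costa-EPI), and these give \emph{sufficient} conditions for a single user to maximize a weighted sum rate.

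We obtain conditions that are necessary and sufficient. Throughout, the fading is i.i.d.\ with finite positive mean gain. The results are the following:
\begin{itemize}
\item For any two fading laws and any power, we determine the slope of the capacity region at each corner point (Theorem~\ref{thm:slope}). This gives an exact test for whether the sum capacity exceeds both single-user capacities, and so for whether superposition coding achieves it (Theorem~\ref{thm:sum}).
\item The test extends to any number of users with positive gains ordered by dispersion (Theorem~\ref{thm:K}). For two users so ordered, we determine exactly when superposition coding achieves the \emph{whole} capacity region (Corollary~\ref{cor:three}). This covers all one-sided channels and all pairs of Nakagami, of Weibull, or of log-normal laws.
\item For any number of users and any laws, time division achieves the capacity region if and only if the laws agree after conditioning on a nonzero gain (Theorem~\ref{thm:td}).
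\item For suitable laws of equal mean, the low-power gain over the best single user grows at least logarithmically in the number of users (Theorem~\ref{thm:log}).
\end{itemize}
We do not determine the capacity region for arbitrary laws, nor the value of the sum capacity when it exceeds the single-user capacities.

Section II gives the model. Section III reviews the tools and states the main result and its consequences. Section IV presents the achievable scheme. The longer proofs are in the appendix.

\section{Channel Model}
Receiver $k\in\{1,\dots,K\}$ observes
\[
Y_k=\big(S_k,\ \sqrt{S_k}\,X+Z_k\big),
\]
where $Z_k$ is standard Gaussian noise and the gain $S_k\ge0$ satisfies $0<\Ex{S_k}<\infty$. Gains and noises are i.i.d.\ in time, and are independent of each other and of the input. The transmitter knows only their laws. Its power, averaged over time and messages, is at most $Q>0$. Each receiver wants an independent private message $M_k$, with vanishing average error probability. Rates are in nats, and $\Cs(Q)$ is the sum capacity.

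Unless stated otherwise, $K=2$. This is the model of \cite{JV11} with $S_1=H^2$ and $S_2=G^2$, except that the gains need not be discrete. We write $F_k(s)=\Pr(S_k>s)$.

\section{Background \& Main Result}
We first collect the known facts that we use, and then state the results.

\subsection{Definitions and Background}
The capacity of Receiver $k$ at power $q$, and its derivative, are
\begin{equation}\label{eq:C}
C_k(q)=\frac12\Ex{\log(1+qS_k)},\qquad
C_k'(q)=\frac12\Ex{\frac{S_k}{1+qS_k}}=\frac12\int_0^\infty\frac{F_k(s)}{(1+qs)^2}\,ds .
\end{equation}
We abbreviate $C_k=C_k(Q)$. The slope of the capacity region at the corner $(0,C_2)$ is
\[
w^*\triangleq\inf\{w>0:\ R_1+wR_2\le wC_2\ \text{for every achievable }(R_1,R_2)\}.
\]
Thus $w^*$ is the best ratio at which rate given up by User 2 can be turned into rate for User 1. The other corner is obtained by exchanging the users.

By \emph{superposition coding} we mean the usual two-layer scheme in which one receiver decodes both messages. We allow any input distribution, either decoding order, and time sharing with power control.

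The outer bound of \cite{JV11} evaluates the K\"orner--Marton bound \cite{M79} with Costa-EPI. We use Costa-EPI in differential form. Let $X$ have finite variance, and let $m(s)$ be the minimum mean square error in estimating $X$ from $\sqrt s\,X+Z$. Then \cite{GSV05,GWSV11}
\begin{equation}\label{eq:mmse}
I(X;Y_k)=\frac12\int_0^\infty F_k(s)\,m(s)\,ds,\qquad m'(s)\le -m(s)^2\quad(s>0).
\end{equation}

For finite-alphabet broadcast channels, Nair, Kim and El Gamal \cite{NKE16} showed that randomized time division \cite{HP79} has the same corner slopes as the K\"orner--Marton bound. Our achievability proof follows that principle. It leaves two optimizations over all input distributions, and we solve both in closed form for fading channels. The extremal inputs are rare large pulses, as in flash signaling \cite{V02}, although here the power is not small.

\subsection{Main Result}
Define the lower and upper profiles of User $k$ by
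\[
L_k(\sigma)\triangleq\int_0^\sigma F_k(s)\,ds=\Ex{\min(S_k,\sigma)},\qquad
U_k(\sigma)\triangleq\int_\sigma^\infty\frac{F_k(s)}{(1+Qs)^2}\,ds .
\]
Let $a\in(0,\infty)$ and $b\in(0,\infty]$ be the smallest constants such that $L_1\le aL_2$ and $U_1\le bU_2$ on $[0,\infty)$, with $b=\infty$ if no finite constant exists. Only $b$ depends on the power.

\begin{thm}\label{thm:slope}
For any two fading laws and any $Q>0$,
\[
w^*=\begin{cases}b,& b\le1,\\ \max(1,a),& b>1.\end{cases}
\]
\end{thm}

The lower bound on $w^*$ is proved in Section~\ref{sec:ach}. The upper bound comes from the next theorem. It has the three cases of \cite[Theorem 1]{JV11}, with explicit conditions in place of the linear programs used there. Let
\[
r(w,q,\sigma)\triangleq\int_\sigma^\infty\frac{F_1(s)-wF_2(s)}{(1+qs)^2}\,ds .
\]

\begin{thm}\label{thm:outer}
Let $w\ge1$ and $0\le q\le Q$. Every achievable pair satisfies
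\[
R_1+wR_2\le C_1(q)+w\big(C_2(Q)-C_2(q)\big)
\]
in each of the following cases.

{\bf Case 1:} $r(w,q,0)=0$, and $r(w,q,\sigma)\ge0$ for all $\sigma\ge0$.

{\bf Case 2:} $q=Q$ and $U_1\ge wU_2$.

{\bf Case 3:} $q=0$ and $L_1\le wL_2$.
\end{thm}
\noindent{\em Proof:} See the appendix.

Case 3 gives $w^*\le\max(1,a)$. If $b\le1$, then Case 2, with the users exchanged and weight $1/b$, gives $w^*\le b$.

\begin{rem}
Theorems~\ref{thm:slope} and~\ref{thm:outer} remain true if the gains are constant over blocks of a fixed length and i.i.d.\ across blocks. Indeed, (\ref{eq:mmse}) holds per component for vector inputs \cite{PP08}, and achievability follows by interleaving.
\end{rem}

Since $\Cs(Q)=C_2$ exactly when $w^*\le1$, Theorem~\ref{thm:slope} settles the question raised in the introduction for two users.

\begin{thm}\label{thm:sum}
For two users, $\Cs(Q)=C_2$ if and only if $L_1\le L_2$ everywhere or $U_1\le U_2$ everywhere. If this condition fails for both labelings of the users, then $\Cs(Q)>\max(C_1,C_2)$, and superposition coding does not achieve $\Cs(Q)$.
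\end{thm}
\noindent{\em Proof:} See the appendix.

The two alternatives are explicit versions of the more capable \cite{EG79} and essentially less noisy \cite{N10} comparisons. For the standard fading models, each reduces to a single inequality.

\begin{defin}
$S_j$ is \emph{more dispersed} than $S_k$ if, for every $c>0$ and $w\ge1$, there is $s_0\in[0,\infty]$ such that $F_j(s)-wF_k(cs)$ is nonpositive for $s<s_0$ and nonnegative for $s>s_0$.
\end{defin}

This relation is unaffected by scaling either gain, so it does not restrict the path losses. Every gain is more dispersed than a constant. Within the Nakagami, the Weibull, or the log-normal family, any two laws are comparable, as we check in the appendix.

\begin{thm}\label{thm:K}
Consider $K$ users with almost surely positive gains, where $S_k$ is more dispersed than $S_{k+1}$ for each $k<K$. Then $\Cs(Q)=C_\ell$ if and only if
\begin{equation}\label{eq:two}
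C_\ell'(0)\ge C_k'(0)\quad\text{and}\quad C_\ell'(Q)\ge C_k'(Q)\qquad\text{for all }k .
\end{equation}
\end{thm}
\noindent{\em Proof:} See the appendix.

\begin{cor}\label{cor:three}
Consider two users, with $S_1$ more dispersed than $S_2$.
\begin{enumerate}
\item If $C_1'(0)\le C_2'(0)$, superposition coding achieves the capacity region.
\item If $C_1'(Q)\ge C_2'(Q)$, Gaussian superposition coding achieves the capacity region, which is
\[
\bigcup_{0\le q\le Q}\{(R_1,R_2)\ge0:\ R_1\le C_1(q),\ R_2\le C_2(Q)-C_2(q)\}.
\]
\item Otherwise, superposition coding does not achieve even the sum capacity.
\end{enumerate}
\end{cor}
\noindent{\em Proof:} See the appendix.

As an example, let $S_1$ be exponential with mean $\mu$ (Rayleigh fading), and let $S_2=g<\mu$ be constant. Then $b=\infty$, and the slope at $(0,C_2)$ is $\mu/g$ at every power. At the other corner, Theorem~\ref{thm:slope} gives a slope of at most $1$ as long as $C_1'(Q)\ge C_2'(Q)$. As soon as this inequality fails, the slope jumps to
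\[
\frac{g}{\mu(1-e^{-g/\mu})}>1 .
\]
It fails for all large $Q$, because $Q-2Q^2C_k'(Q)\to\Ex{1/S_k}$ and $\Ex{1/S_1}=\infty$. So however strong the Rayleigh user is, serving it alone is suboptimal at high power.

\begin{rem}
For a one-sided channel in the third case of the corollary, the proof of \cite[Theorem 4]{JV11} at $w=1$ would have Gaussian superposition coding achieve a sum rate above $C_1$, with Receiver 1 decoding both messages. This is impossible. That proof applies Jensen's inequality to the logarithm in the wrong direction.
\end{rem}

\section{Achievable Scheme}\label{sec:ach}
We use randomized time division. Let $W$ take finitely many values $j$. Each value has an input law $p_j$ and is assigned to one user. A common stream selects a codeword $W^n$, which both receivers decode. The positions with $W_i=j$ then carry a codeword drawn from $p_j$ for the assigned user.

Write $I_k(p)$ for $I(X;Y_k)$ when $X\sim p$. If $\Ex{X^2}\le Q$, the scheme achieves
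\begin{equation}\label{eq:rtd}
R_k=t_k+\sum_{j\text{ assigned to }k}\Pr(W=j)\,I_k(p_j)
\qquad\text{whenever } t_1,t_2\ge0,\quad t_1+t_2\le\min_k I(W;Y_k).
\end{equation}
This is the region of \cite{HP79}, a special case of Marton's inner bound, with the standard extension to continuous alphabets and input cost \cite{EK11}.

We make the marginal law of $X$ exactly $\gamma=\mathcal N(0,Q)$. Let $D_k(p)$ be the relative entropy of the law of $Y_k$ under the input $p$ with respect to its law under $\gamma$. Then
\begin{equation}\label{eq:split}
I(W;Y_k)=\sum_j\Pr(W=j)\,D_k(p_j)=C_k-\sum_j\Pr(W=j)\,I_k(p_j).
\end{equation}
Call $p$ \emph{admissible} if it has a bounded density with respect to $\gamma$.

\begin{lem}\label{lem:ext}
(i) For $0<\beta<a$, some admissible $p$ has $I_1(p)>\beta I_2(p)$.
(ii) For $0<\beta<b$, some admissible $p$ has $D_1(p)>\beta D_2(p)$.
\end{lem}
\noindent{\em Proof:} See the appendix.

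Given admissible $p_1,p_2$ and $\theta\ge0$, let $W$ equal $1$ with probability $\theta\delta$, equal $2$ with probability $\delta$, and equal $0$ otherwise. Put
\[
p_0=\frac{\gamma-\theta\delta p_1-\delta p_2}{1-\theta\delta-\delta}.
\]
As $\delta\to0$ we have $dp_0/d\gamma=1+O(\delta)$ uniformly. So $p_0$ is a probability law for small $\delta$, and $D_k(p_0)\le D(p_0\|\gamma)=O(\delta^2)$. Hence
\begin{equation}\label{eq:IW}
I(W;Y_k)=\delta\big(\theta D_k(p_1)+D_k(p_2)\big)+O(\delta^2).
\end{equation}
Assign the value $1$ to User 1, and the values $0$ and $2$ to User 2.

First let $0<w<\min(1,b)$. Take $\theta=0$, and take $p_2$ with $D_1(p_2)>wD_2(p_2)$. Then $p_2\ne\gamma$, and so $D_2(p_2)>0$, since Gaussian convolution is injective. Give the common stream to User 1. By (\ref{eq:rtd})--(\ref{eq:IW}),
\[
R_1+wR_2-wC_2=\delta\big(\min_kD_k(p_2)-wD_2(p_2)\big)+O(\delta^2),
\]
which is positive for small $\delta$. Thus $w^*\ge\min(1,b)$.

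Next let $b>1$ and $0<w<a$. Take $p_1$ with $I_1(p_1)>wI_2(p_1)$, and $p_2$ with $D_1(p_2)>D_2(p_2)$. For small $\theta>0$, and then small $\delta$, (\ref{eq:IW}) gives $I(W;Y_1)>I(W;Y_2)$. Give the common stream to User 2. By (\ref{eq:split}),
\[
R_1=\theta\delta I_1(p_1),\qquad R_2=C_2-\theta\delta I_2(p_1),
\]
so $R_1+wR_2>wC_2$. Thus $w^*\ge a$ when $b>1$. This completes the proof of Theorem~\ref{thm:slope}. \qed

The second construction explains the jump at $b=1$. Any advantage of Receiver 1 under $p_2$, however small, lets it learn the location of its own rare slots at no cost to User 2.

The exact slope also decides when ordinary time division is enough.

\begin{thm}\label{thm:td}
For any $K$, any fading laws and any $Q>0$, time division with power control achieves the capacity region if and only if the functions $F_1,\dots,F_K$ are proportional.
\end{thm}
\noindent{\em Proof:} See the appendix.

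Finally, we show that Theorem~\ref{thm:K} does not extend to arbitrary laws. Without fading, serving several users cannot lower the minimum energy per bit (see, e.g., \cite{CTV04}). With fading it can do so by an unbounded factor, although the transmitter never learns the state.

\begin{thm}\label{thm:log}
For every $K=2^d$ with $d\ge3$, there are three-valued gains $S_1,\dots,S_K$, each of mean $1$, such that
\[
\liminf_{Q\to0}\ \frac{\Cs(Q)}{\frac12\log(1+Q)}\ \ge\ \frac{d-2}{5}.
\]
\end{thm}
\noindent{\em Proof:} See the appendix.

Add to these users one with constant gain $1$. By Jensen's inequality it satisfies (\ref{eq:two}), and by Theorem~\ref{thm:sum} no pair containing it exceeds its capacity. For $d\ge8$ and small $Q$, the whole system nevertheless does. We have no matching upper bound on the growth in $K$.

\appendix

\begin{proof}[Proof of Theorem \ref{thm:outer}]
We prove a block inequality, which will also serve for $K$ users.

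\begin{lem}\label{lem:block}
Assume the hypotheses of Theorem~\ref{thm:outer}. If $(V,X^n)$ is independent of the gains and noises, and $\sum_i\Ex{X_i^2}\le nQ$, then
\[
I(X^n;Y_1^n|V)-wI(X^n;Y_2^n|V)\le n\big(C_1(q)-wC_2(q)\big).
\]
\end{lem}
\begin{proof}
First let $n=1$. Let $m(s)$ be the minimum mean square error of $X$ given $(V,\sqrt s\,X+Z)$. Put
\[
m_q(s)=\frac{q}{1+qs},\qquad \psi(s)=(1+qs)^2\big(m_q(s)-m(s)\big).
\]
When $V$ is constant, (\ref{eq:mmse}) gives
\[
\psi'=(1+qs)^2\big(2m_q(m_q-m)-m_q^2-m'\big)\ge(1+qs)^2(m_q-m)^2\ge0 .
\]
Averaging over $V$ shows that $\psi$ is nondecreasing in general. By (\ref{eq:mmse}), twice the right side of the lemma minus twice its left side equals
\begin{equation}\label{eq:gap}
\int_0^\infty\frac{F_1(s)-wF_2(s)}{(1+qs)^2}\,\psi(s)\,ds
=\psi(0^+)\,r(w,q,0)+\int_{(0,\infty)} r(w,q,\sigma)\,d\psi(\sigma).
\end{equation}
Here we applied Tonelli's theorem to $F_1$ and $F_2$ separately. All terms are finite because the mean gains are finite.

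In Case 1 the right side of (\ref{eq:gap}) is nonnegative. It is also nonnegative in Case 2, where $r\ge0$ and $\psi(0^+)=Q-m(0^+)\ge0$. In Case 3 the left side is $\int(wF_2-F_1)m$. Since $m$ is nonnegative and nonincreasing, it is a positive mixture of indicators of intervals $(0,\sigma)$ with $\sigma\le\infty$. So this integral is nonnegative too.

For general $n$, only the marginal channels matter, so we take them independent. Let $V_i=(V,Y_1^{i-1},Y_{2,i+1}^n)$. Replacing the outputs of Receiver 2 by those of Receiver 1, one at a time, gives
\[
I(X^n;Y_1^n|V)-I(X^n;Y_2^n|V)=\sum_i\big(I(X_i;Y_{1,i}|V_i)-I(X_i;Y_{2,i}|V_i)\big).
\]
Since $V_i-X_i-Y_{2,i}$ is a Markov chain,
\[
I(X^n;Y_2^n|V)=\sum_iI(X_i;Y_{2,i}|V,Y_{2,i+1}^n)\ge\sum_iI(X_i;Y_{2,i}|V_i).
\]
Subtract $w-1$ times the second relation from the first. Then apply the case $n=1$ to the input $X_J$ and the variable $(J,V_J)$, where $J$ is independent and uniform on $\{1,\dots,n\}$.
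\end{proof}

For $K$ users, let $T_k=(M_{k+1},\dots,M_K)$. Fano's inequality gives
\[
nR_k\le I(X^n;Y_k^n|T_k)-I(X^n;Y_k^n|T_{k-1})+o(n).
\]
Summing with positive weights $w_k$ and using $I(X^n;Y_K^n)\le nC_K$, we get
\begin{equation}\label{eq:fano}
\sum_kw_kR_k\le w_KC_K+\frac1n\sum_{k<K}\Big(w_kI(X^n;Y_k^n|T_k)-w_{k+1}I(X^n;Y_{k+1}^n|T_k)\Big)+o(1).
\end{equation}
The theorem follows from Lemma~\ref{lem:block} with $K=2$ and $(w_1,w_2)=(1,w)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ext}]
For $A>0$ and $\sigma\ge0$, a \emph{pulse with threshold $\sigma$} is a variable $B$ that equals $A$ with probability $\epsilon=e^{-\sigma A^2/2}$ and equals $0$ otherwise. Let $i(s)=I(B;\sqrt s\,B+Z)$. We claim that
\begin{equation}\label{eq:pulse}
\left|\frac{2\,i(s)}{\Ex{B^2}}-\min(s,\sigma)\right|\le\frac{2\sqrt s}{A}+\frac{2}{A^2}.
\end{equation}
For the upper estimate, $i(s)\le\epsilon sA^2/2$ and $i(s)\le H(B)\le\epsilon(\sigma A^2/2+1)$.

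For the lower estimate, write $i(s)$ as an average of two relative entropies and keep only the term for $B=A$. Given $B=A$, the log-likelihood ratio of $A$ against $0$ is $\Lambda=sA^2/2+\sqrt s\,AZ$. Hence
\[
\frac{i(s)}{\epsilon}\ge-\Ex{\log\big(\epsilon+(1-\epsilon)e^{-\Lambda}\big)}
\ge\Ex{\min\Big(\frac{\sigma A^2}{2},\Lambda\Big)}-\log2
\ge\frac{A^2}{2}\min(s,\sigma)-\sqrt s\,A-\log2 .
\]
This proves (\ref{eq:pulse}).

(i) Choose $\sigma$ with $L_1(\sigma)>\beta L_2(\sigma)$. With the pulse as input, (\ref{eq:pulse}) gives $2I(B;Y_k)/\Ex{B^2}\to L_k(\sigma)$ as $A\to\infty$. Fix $A$ so large that $I(B;Y_1)>\beta I(B;Y_2)$. Now use the input $B+N$, where $N$ is independent and uniform on $[-\eta,\eta]$. Its law is admissible. By the chain rule, each mutual information increases by $I(N;Y_k)\le I(N;Y_k|B)\le\eta^2\Ex{S_k}/2$. So the strict inequality persists for small $\eta$.

(ii) Choose $\sigma$ with $U_1(\sigma)>\beta U_2(\sigma)$, and put $x(s)=s/(1+Qs)$. Let $B$ be a pulse with threshold $x(\sigma)$, and let $p$ be the law of $B+G$, where $G\sim\gamma$ is independent of $B$. At gain $s$, the pulse is observed in Gaussian noise with effective gain $x(s)$. The relative entropy of the output with respect to that noise is $x(s)\Ex{B^2}/2-i(x(s))$. By (\ref{eq:pulse}), as $A\to\infty$,
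\[
\frac{2D_k(p)}{\Ex{B^2}}\longrightarrow\Ex{\big(x(S_k)-x(\sigma)\big)^+}=\int_\sigma^\infty F_k(s)\,x'(s)\,ds=U_k(\sigma).
\]
Fix $A$ so large that $D_1(p)>\beta D_2(p)$.

Finally, let $p^{(t)}$ be $p$ conditioned on $[-t,t]$. This law is admissible. Let $\rho_t$ and $\rho$ be the densities of $Y_k$ under $p^{(t)}$ and $p$, relative to its law under $\gamma$. As $t\to\infty$ we have $\rho_t\to\rho$ pointwise, and eventually $\rho_t\le2\rho$. Thus $-1/e\le\rho_t\log\rho_t\le2\rho\log^+(2\rho)$, and the upper bound is integrable because $D_k(p)<\infty$. Dominated convergence gives $D_k(p^{(t)})\to D_k(p)$, so $p^{(t)}$ works for large $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sum}]
By Theorem~\ref{thm:slope}, $w^*\le1$ if and only if $a\le1$ or $b\le1$. This is the first statement. It has the consequence
\begin{equation}\label{eq:deriv}
\Cs(Q)=C_2\quad\Longrightarrow\quad C_1'(q)\le C_2'(q)\ \text{ for }0\le q\le Q .
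\end{equation}
Indeed, if $L_1\le L_2$, this follows from (\ref{eq:C}) because $(1+qs)^{-2}$ is positive and nonincreasing in $s$. If $U_1\le U_2$, it follows because $(1+Qs)^2/(1+qs)^2$ is positive and nondecreasing in $s$.

Now suppose $\Cs(Q)>\max(C_1,C_2)$. A phase of power $P$ in which Receiver $k$ decodes both messages has sum rate at most $C_k(P)$. By concavity, the sum rate of superposition coding is therefore at most
\[
\max\big\{\tau C_1(P_1)+(1-\tau)C_2(P_2):\ 0\le\tau\le1,\ \tau P_1+(1-\tau)P_2\le Q\big\}.
\]
The maximum is attained, since $C_k(P)=o(P)$ as $P\to\infty$. Suppose it equals $\Cs(Q)$. Then $0<\tau<1$ and $P_1,P_2>0$, as otherwise it would be at most $\max(C_1,C_2)$. Also $C_k(P_k)=\Cs(P_k)$ for both $k$, as otherwise a better code in that phase would exceed $\Cs(Q)$.

Apply (\ref{eq:deriv}) at power $P_2$, and at power $P_1$ with the users exchanged. We find $C_1(q)=C_2(q)$ for $q\le\min(P_1,P_2)$. Both functions are analytic on $(0,\infty)$, so they coincide everywhere. By concavity the maximum is then $C_1$, a contradiction.
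\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:K}]
We first check the examples given before the theorem. Let $h(s)=F_j(s)-wF_k(cs)$.

Suppose both gains are gamma distributed (Nakagami fading) and $S_j$ has the smaller shape parameter, or both are log-normal and $\log S_j$ has the larger variance. Ties are allowed. The ratio of the density of $S_j$ to that of $S_k/c$ is log-convex in $s$ in the first case, and in $\log s$ in the second. So the set where it is below $w$ is an interval. Hence $h$ decreases, increases and decreases on three consecutive, possibly empty, intervals. Since $h(0)\le0=h(\infty)$, it has the required signs.

For Weibull laws with shapes $\kappa_j\le\kappa_k$, we have $\log(F_j(s)/F_k(cs))=c_1s^{\kappa_k}-c_2s^{\kappa_j}$ with $c_1,c_2>0$. This function is nondecreasing wherever it is positive, which again gives the required signs.

We will use an elementary fact about an integrable function $h$ that is first nonpositive and then nonnegative:
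\begin{equation}\label{eq:sign}
\int_0^\infty h\ge0\ \Rightarrow\ \int_\sigma^\infty h\ge0\ \text{ for all }\sigma,
\qquad
\int_0^\infty h\le0\ \Rightarrow\ \int_0^\sigma h\le0\ \text{ for all }\sigma .
\end{equation}

If $\Cs(Q)=C_\ell$, the same holds for each pair $\{k,\ell\}$, and (\ref{eq:deriv}) gives (\ref{eq:two}).

Conversely, assume (\ref{eq:two}). Multiply each gain $S_k$ with $k\ne\ell$ by a constant that is at least $1$, so that
\[
C_k'(0)=C_\ell'(0)\ \text{ for }k<\ell,\qquad C_k'(Q)=C_\ell'(Q)\ \text{ for }k>\ell .
\]
The second adjustment is possible because $S_k>0$, so that $C_k'(Q)$ increases continuously to $1/(2Q)>C_\ell'(Q)$ as the constant grows. The scaling preserves the dispersion order and can only enlarge the capacity region.

For the scaled gains, (\ref{eq:sign}) gives $L_k\le L_{k+1}$ when $k<\ell$, and $U_k\ge U_{k+1}$ when $k\ge\ell$. Use (\ref{eq:fano}) with unit weights. Lemma~\ref{lem:block} applies to the pair $(k,k+1)$, in Case 3 when $k<\ell$ and in Case 2 when $k\ge\ell$. Therefore
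\[
\sum_kR_k\le C_K+\sum_{k=\ell}^{K-1}(C_k-C_{k+1})=C_\ell .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:three}]
In the first case, (\ref{eq:sign}) gives $L_1\le L_2$. By Lemma~\ref{lem:block}, Receiver 2 is then more capable than Receiver 1. Superposition coding is optimal for more capable channels \cite{EG79}, and the proof of that theorem is unaffected by a power constraint.

In the second case, (\ref{eq:sign}) gives $U_1\ge U_2$. By Theorem~\ref{thm:sum} and (\ref{eq:deriv}), with the users exchanged, $C_1'\ge C_2'$ on $[0,Q]$. Hence $C_1(Q)-C_1(q)\ge C_2(Q)-C_2(q)$. So Receiver 1 can decode a Gaussian layer of power $Q-q$ intended for Receiver 2, and the stated region is achievable.

For the converse, take an achievable pair and choose $q$ with $C_1(q)=R_1$. Put $w=C_1'(q)/C_2'(q)\ge1$. Then $r(w,q,0)=0$, and (\ref{eq:sign}) gives $r(w,q,\sigma)\ge0$ for all $\sigma$. Case 1 of Theorem~\ref{thm:outer} yields $R_2\le C_2(Q)-C_2(q)$.

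In the third case, $C_1'-C_2'$ takes both signs on $[0,Q]$. By (\ref{eq:deriv}), $\Cs(Q)$ equals neither $C_1$ nor $C_2$, and Theorem~\ref{thm:sum} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:td}]
If the $F_k$ are proportional, label the users so that $F_k=F_1/w_k$ with $1=w_1\le\dots\le w_K$. By Case 3 of Lemma~\ref{lem:block}, every term of the sum on the right of (\ref{eq:fano}) is nonpositive. Since $w_kC_k=C_1$, we obtain $\sum_kR_k/C_k\le1$, which time division achieves.

Otherwise, consider two users whose functions $F_1,F_2$ are not proportional, labeled so that $C_1\ge C_2$. Tonelli's theorem gives
\[
C_k=\frac Q2U_k(0)+\frac{Q^2}{2}\int_0^\infty U_k(\sigma)\,d\sigma,
\qquad
C_k(P)=\frac{P^2}{2}\int_0^\infty\frac{L_k(\sigma)}{(1+P\sigma)^2}\,d\sigma .
\]
If $U_1\le U_2$, the first identity would force $U_1=U_2$, and so $F_1=F_2$. Hence $b>1$, and $w^*\ge a$. Since $L_1$ is not identically $aL_2$, the second identity gives $C_1(P)<aC_2(P)$ for every $P>0$.

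Let $\lambda(P)$ be the tangent line to $C_2(P)$ at $P=Q$, and let $w_0=\sup_{P\ge0}C_1(P)/\lambda(P)$. Since $\lambda(0)>0$ and $C_1(P)=o(P)$, the supremum is attained at some $P\in(0,\infty)$. As $\lambda(P)\ge C_2(P)$, we get $w_0<a$. Every time-division pair satisfies
\[
R_1+w_0R_2\le w_0\big(\tau\lambda(P_1)+(1-\tau)\lambda(P_2)\big)\le w_0C_2 .
\]
Since $w_0<w^*$, some achievable pair violates this inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:log}]
\emph{The gains.} Put $\sigma_l=5^l$ for $0\le l\le2K$. Say that User $k$ \emph{owns} the two levels $k$ and $2K+1-k$. For each level $l$ that it owns, let $S_k=\sigma_l$ with probability $1/(2\sigma_l)$. Otherwise let $S_k=0$. Then $\Ex{S_k}=1$, and
\[
L_k(\sigma_l)-L_k(\sigma_{l-1})\ge\frac{\sigma_l-\sigma_{l-1}}{2\sigma_l}=\frac25\qquad\text{if User $k$ owns level $l$}.
\]

\emph{The input.} Fix a large $A$, and let $Q\le A^2e^{-\sigma_{2K}A^2/2}$. With $\xi$ uniform on $[0,1]$, define
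\[
X=A\cdot1\{\xi\le Q/A^2\},\qquad W_l=1\{\xi\le (Q/A^2)\,e^{\sigma_lA^2/2}\}.
\]
Then $\Ex{X^2}=Q$. The events are nested, so $W_{2K}-\dots-W_0-X$ is a Markov chain. Given $W_l=0$ the input is zero, and given $W_l=1$ it is a pulse with threshold $\sigma_l$. By (\ref{eq:pulse}), $2I(X;Y_k|W_l)/Q$ is within $2/A+2/A^2$ of $L_k(\sigma_l)$. Put $\eta=4/A+4/A^2$. If User $k$ owns a level in $(l,l']$, then
\begin{equation}\label{eq:layer}
I(W_l;Y_k|W_{l'})=I(X;Y_k|W_{l'})-I(X;Y_k|W_l)\ge\frac Q2\Big(\frac25-\eta\Big).
\end{equation}

\emph{The code.} Create an independent message for each interval of consecutive users whose length is one of $2,4,\dots,2^d$. All members of the interval will decode it, and we count it as private data for one of them. The number of messages is
\[
\sum_{j=1}^d(K-2^j+1)\ge(d-2)K .
\]
Divide time into $2K$ equal slots, called forward slots $1,\dots,K$ and backward slots $1,\dots,K$.

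Forward slot $u$ carries the messages of the intervals that start at $u$, in a layered random code with longer intervals in higher layers. The message of the interval $[u,u+t-1]$ selects a codeword for $W_{u+t/2-1}$. It is drawn symbol by symbol, conditionally on a sequence for $W_{u+t-1}$. That sequence is the codeword of the interval of length $2t$, if there is one. Otherwise it is a fixed part of the codebook. The input is drawn conditionally on the lowest layer. A slot with no messages is idle.

Backward slot $v$ carries the messages of the intervals that end at $v$. It uses the same construction after reflecting those intervals by $k\mapsto2K+1-k$.

\emph{Decoding.} User $k$ decodes the intervals containing it in order of decreasing length. Suppose it lies in the right half of $[u,u+t-1]$. All longer intervals starting at $u$ contain $k$, so it already knows the higher layers of forward slot $u$. It owns the level $k\in(u+t/2-1,\,u+t-1]$. Treating the lower layers as noise, it can decode at any rate below (\ref{eq:layer}) per symbol of the slot. If it lies in the left half, the same argument applies to the backward slot and the level $2K+1-k$.

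Each message can therefore have any rate below $\frac{1}{2K}\cdot\frac Q2(\frac25-\eta)$. Summing over the messages,
\[
\Cs(Q)\ge\frac Q2\,(d-2)\Big(\frac15-\frac\eta2\Big).
\]
Let $Q\to0$ and then $A\to\infty$.
\end{proof}
\end{document}
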